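\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sr}{\mathbf{sr}}

\begin{document}
\title{A Short Proof of Restricted Isometry under High Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Restricted Isometry Property (RIP) is a standard sufficient condition for sparse recovery. Kasiviswanathan and Rudelson showed that $XR$ has this property with high probability when $X$ is a fixed matrix of large stable rank and $R$ comes from one of several random models. Their proofs use three versions of the Hanson-Wright inequality and, for Hadamard products, a combinatorial decomposition. We give a self-contained proof that needs none of these. Its main step is an induction over the columns of $X$, built from one scalar Taylor estimate and the formula for a rank-one update of an inverse. The induction gives both tails at once, with no decoupling, no Gaussian comparison, and no separate treatment of the diagonal. It covers the subgaussian, low-randomness, sparse, and Hadamard-product models. The convex concentration model is handled directly from its definition.
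\end{abstract}

\section{Introduction} \label{sec:intro}
A matrix is a restricted isometry if it nearly preserves the length of every vector with few nonzero coordinates~\citep{CT}. The classical examples have independent entries. For these, the squared length of the image of a fixed vector is a sum of independent terms, and a Chernoff bound followed by a net argument gives the result~\citep{BDDW}.

\citet{KR} studied products $XR$, where $X \in \R^{n \times p}$ is deterministic and $R \in \R^{p \times d}$ is random. The rows of $XR$ can be strongly correlated. Their main result is that RIP survives, with the number of rows replaced by the stable rank $\sr(X)=\|X\|_F^2/\|X\|^2$. The net argument is unchanged in this setting. The difficulty lies in the two-sided concentration of $\|XR\bu\|^2$ for a fixed $\bu$, which is no longer a sum of independent terms. For this step they quote the Hanson-Wright inequalities of \citet{RV}, \citet{Zhou}, and \citet{Adamczak}.

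\smallskip
\noindent\textbf{Our Contributions.} We prove the main result of \citep{KR}, concentration step included, by a short elementary argument. In each model below, RIP of order $k$ and accuracy $\eps$ holds with probability at least $1-\exp(-c\eps^2\sr(X)/B)$ provided that
\[
\sr(X) \ge CB\,\frac{k}{\eps^2}\log\frac{eD}{k}.
\]
Here $D$ is the number of columns of the random matrix, and $B$ depends on the model.
\begin{itemize}\setlength{\itemsep}{1pt}
\item \emph{Independent entries with $\psi_2$-norm at most $K$:} $B=K^4$, as in \citep[Theorem~3.1]{KR}, and in fact $B=K^2\log(8K^2)$ (Theorem~\ref{thm:main}).
\item \emph{Signs with limited independence:} $B=1$, as in \citep[Theorem~C.3]{KR} (Theorem~\ref{thm:low}).
\item \emph{Sparse subgaussian entries of density $\beta$:} $B=K^4/\beta$, as in \citep[Theorem~C.9]{KR} (Theorem~\ref{thm:sparse}).
\item \emph{Columns with convex concentration constant $K$:} $B=K^2$, where \citep[Theorem~C.12]{KR} has $K^4$ (Theorem~\ref{thm:ccp}).
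\item \emph{$\ell$-way Hadamard products of columns with entries bounded by $\tau$:} $B=\tau^{2\ell}k$, where \citep[Theorems~4.1 and~4.3]{KR} have $\tau^8k$ for $\ell=2$ and $\tau^{4\ell}k^2$ for $\ell \ge 3$ (Theorem~\ref{thm:had}).
\end{itemize}

The idea is to compute $\E[\exp(\lambda\|X\by\|^2)]$ one coordinate of $\by$ at a time, while letting the quadratic form in the exponent change. Averaging over the coefficient of a column $\bx_i$ of $X$ adds a rank-one term to the form. For the \emph{inverse} of the form, this amounts to subtracting a fixed multiple of $\bx_i\bx_i^\top$. These changes sum to a multiple of $XX^\top$, so the spectral norm of $X$ controls the whole computation.

The simplest earlier route we know to the subgaussian case combines a net with the proof of the Hanson-Wright inequality by \citet{Ziemann}. That proof splits the form into its diagonal and off-diagonal parts, bounds the first as a subexponential sum, replaces the variables in the second by Gaussians, diagonalizes by rotation invariance, and recombines the parts by Cauchy-Schwarz. Here one scalar estimate and one induction replace these five steps. That route also falls short in the other models: applied directly, it gives $B$ of order $\beta^{-2}$ for sparse matrices and $k^2$ for Hadamard products. The sharper inequalities of \citet{Zhou}, \citet{Bellec}, and \citet{JLPY} are all proved by decoupling. A recent proof by \citet{Skorski} obtains optimal constants by tilting and Gaussian comparison, but assumes that the subgaussian variance proxy equals the variance.

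Our contribution is the proof, and the resulting bounds are within reach of known tools. Up to constants, the tail bound in Lemma~\ref{lem:key} is contained in \citep{Bellec}, and the factor $K^2\log K$ is due to \citet{JLPY}. Averaging one coordinate at a time is also the starting point of \citep{Ziemann}. The matrix recursion we use is an instance of the Riccati recursion of risk-sensitive control, derived for Gaussian noise by \citet{Jacobson}; similar inverse forms appear in the analysis of least squares by \citet{LaiWei}. We have not seen it used to prove this inequality. The net argument, the moment argument for limited independence, and the martingale step for convex concentration are standard and have counterparts in \citep{KR}. We prove them in full.

\section{Preliminaries} \label{sec:prelim}
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\Id$ for the identity, $\preceq$ for the semidefinite order, and $\odot$ for the entrywise product. The set of unit vectors with at most $k$ nonzero coordinates is $\Sigma_k$. As in \citep{KR}, $\|y\|_{\psi_2}=\sup_{q \ge 1}q^{-1/2}(\E[|y|^q])^{1/q}$. The letters $C,c,C_0$ stand for positive absolute constants.

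Throughout, $X$ is a fixed nonzero $n\times p$ matrix, $\eps\in(0,1)$, and $k$ is a positive integer not exceeding the number of columns of the random matrix. The theorems are invariant under rescaling $X$, so we normalize
\[
\|X\|=1, \qquad \rho=\sr(X)=\|X\|_F^2 .
\]

\noindent\textbf{Restricted Isometry.} We use the scaling of \citep{KR}.
\begin{definition}[RIP Condition]
For $W \in \R^{p\times D}$, the product $XW$ is \emph{$(k,\eps)$-RIP} if $(1-\eps)\|X\|_F \le \|XW\bu\| \le (1+\eps)\|X\|_F$ for all $\bu\in\Sigma_k$.
\end{definition}
The usual net argument reduces this property to an estimate for a single vector.

\begin{lemma} \label{lem:net}
Let $W$ be a random $p\times D$ matrix and let $t \ge 12k\log(eD/k)$. Suppose that
\[
\Pr\big[\,|\|XW\bu\|^2-\rho|>\eps\rho/2\,\big]\le 15e^{-t} \quad\text{for each } \bu\in\Sigma_k .
\]
Then $XW$ is $(k,\eps)$-RIP with probability at least $1-e^{-t/2}$.
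\end{lemma}
\begin{proof}
In the unit sphere of each $k$-dimensional coordinate subspace, take a maximal $\frac14$-separated set. It is a $\frac14$-net, and by comparing volumes it has at most $9^k$ points. The probability that the displayed event occurs at some point of some net is at most $15\cdot 9^k(eD/k)^ke^{-t}\le (eD/k)^{6k}e^{-t}\le e^{-t/2}$. Suppose it does not, and let $G$ be a $k\times k$ principal submatrix of $(XW)^\top XW-\rho\Id$. Since $|\bu^\top G\bu-\bv^\top G\bv|\le 2\|G\|\|\bu-\bv\|$ for unit vectors, we get $\|G\|\le \eps\rho/2+\|G\|/2$. Hence $|\|XW\bu\|^2-\rho|\le\eps\rho$ on $\Sigma_k$, and we take square roots.
\end{proof}

\noindent\textbf{The Concentration Inequality.} One moment condition, a form of the Bernstein condition of \citet{Bellec}, covers subgaussian, sparse, and bounded variables.
\begin{definition}[Regular Random Variable]
Let $B\ge1$. A random variable $y$ is \emph{$B$-regular} if $\E[y]=0$, $\E[y^2]=1$, and $\E[y^2e^{y^2/B}]\le3$.
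\end{definition}
The last condition holds, in particular, whenever $y^2\le B$ almost surely.

\begin{lemma} \label{lem:scalar}
If $y$ is $B$-regular, $|a|\le 1/(4B)$, and $b\in\R$, then
\[
\E[\exp(ay^2+2by)]\le\exp(a+3Ba^2+16Bb^2).
\]
\end{lemma}
\begin{proof}
Put $w=ay^2+2by$. The inequalities $2|by|\le y^2/(4B)+4Bb^2$ and $y^2\le Be^{y^2/(2B)}$ give
\[
|w|\le \frac{y^2}{2B}+4Bb^2, \qquad \frac{w^2}{2}\le a^2y^4+4b^2y^2\le (Ba^2+4b^2)\,y^2e^{y^2/(2B)}.
\]
Taking expectations in $e^w\le1+w+\frac12w^2e^{|w|}$ yields $\E[e^w]\le(1+a+3Ba^2+12b^2)\,e^{4Bb^2}$. Now use $1+z\le e^z$ and $B\ge1$.
\end{proof}

The next lemma is the main step of the paper.

\begin{lemma} \label{lem:key}
Let $\by\in\R^p$ have independent $B$-regular coordinates, and put $L=32B$. For $|\lambda|<1/(2L)$,
\begin{equation} \label{eq:mgf}
\E\big[\exp\big(\lambda(\|X\by\|^2-\rho)\big)\big]\le \exp(L\lambda^2\rho).
\end{equation}
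Consequently,
\begin{equation} \label{eq:tail}
\Pr\big[\,|\|X\by\|^2-\rho|>\eps\rho/2\,\big]\le2\exp\big(-\eps^2\rho/(512B)\big).
\end{equation}
\end{lemma}
\begin{proof}
Assume $\lambda\ne0$, and let $\bx_1,\dots,\bx_p$ be the columns of $X$. For $0\le i\le p$ define
\[
\bs_i=\sum_{j\le i}y_j\bx_j,\qquad T_i=\sum_{j>i}\bx_j\bx_j^\top,\qquad M_i=(\lambda^{-1}\Id-LT_i)^{-1}.
\]
We have $0\preceq T_i\preceq XX^\top\preceq\Id$, and an eigenvalue $\mu$ of $T_i$ corresponds to the eigenvalue $\lambda/(1-L\lambda\mu)$ of $M_i$. So, for either sign of $\lambda$,
\begin{equation} \label{eq:M}
\|M_i\|\le2|\lambda|,\qquad M_i\preceq\lambda\Id+2L\lambda^2T_i .
\end{equation}
For $i \ge 1$ put $a_i=\bx_i^\top M_i\bx_i$, so that $|a_i|<1/L$. Since $M_{i-1}^{-1}=M_i^{-1}-L\bx_i\bx_i^\top$, the Sherman-Morrison formula (checked by multiplying out) gives
\[
M_{i-1}=M_i+\frac{L}{1-La_i}\,M_i\bx_i\bx_i^\top M_i\;\succeq\; M_i+16B\,M_i\bx_i\bx_i^\top M_i .
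\]
Writing $\bs_i=\bs_{i-1}+y_i\bx_i$ and $b_i=\bx_i^\top M_i\bs_{i-1}$, we obtain
\[
\bs_i^\top M_i\bs_i\le \bs_{i-1}^\top M_{i-1}\bs_{i-1}+a_iy_i^2+2b_iy_i-16Bb_i^2 .
\]
Here $a_i$ is deterministic, while $\bs_{i-1}$ and $b_i$ depend only on $y_1,\dots,y_{i-1}$. Averaging first over $y_i$, by Lemma~\ref{lem:scalar},
\[
\E[\exp(\bs_i^\top M_i\bs_i)]\le \exp(a_i+3Ba_i^2)\,\E[\exp(\bs_{i-1}^\top M_{i-1}\bs_{i-1})].
\]
Iterate this from $\bs_p^\top M_p\bs_p=\lambda\|X\by\|^2$ down to $\bs_0=0$, and apply~\eqref{eq:M}:
\[
\log\E\big[e^{\lambda\|X\by\|^2}\big]\le\sum_i(a_i+3Ba_i^2)
\le\lambda\rho+2L\lambda^2\sum_{i<j}\langle\bx_i,\bx_j\rangle^2+12B\lambda^2\sum_i\|\bx_i\|^4 .
\]
The last two terms total at most $L\lambda^2\|X^\top X\|_F^2\le L\lambda^2\rho$, which proves~\eqref{eq:mgf}. Markov's inequality with $\lambda=\pm\eps/(4L)$ gives~\eqref{eq:tail}.
\end{proof}

\section{Restricted Isometry of $XR$ for Random $R$} \label{sec:rand}
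We begin with independent entries. Taking $B=128K^4$ in the following theorem gives \citep[Theorem~3.1]{KR}.

\begin{theorem} \label{thm:main}
Let $R$ be a $p\times d$ matrix with independent $B$-regular entries. If
\begin{equation} \label{eq:cond}
\sr(X)\ge CB\,\frac{k}{\eps^2}\log\frac{ed}{k},
\end{equation}
then $XR$ is $(k,\eps)$-RIP with probability at least $1-\exp(-c\eps^2\sr(X)/B)$. A variable with mean zero, variance one, and $\psi_2$-norm at most $K$ is $B$-regular for every $B\ge16K^2\log(8K^2)$, and in particular for $B=128K^4$.
\end{theorem}
\begin{proof}
Fix a unit vector $\bu$. Then $XR\bu=\tilde X\by$, where $\tilde X=[\,u_1X\mid\dots\mid u_dX\,]$ and $\by$ is formed by stacking the columns of $R$. Since $\tilde X\tilde X^\top=XX^\top$, the matrices $\tilde X$ and $X$ have the same spectral and Frobenius norms. Apply~\eqref{eq:tail} to $\tilde X$, and then Lemma~\ref{lem:net} with $t=\eps^2\rho/(512B)$.

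For the second claim, we have $\E[y^{2m}]\le(2mK^2)^m$ for $m\ge1$, and so $2K^2\ge1$. Also $(m+1)^{m+1}\le4^mm!$ by induction. Therefore
\[
\E\big[y^2e^{y^2/(16K^2)}\big]\le\sum_{m\ge0}\frac{(2(m+1)K^2)^{m+1}}{m!\,(16K^2)^m}\le2K^2\sum_{m\ge0}2^{-m}=4K^2 .
\]
Let $\theta=\log(8K^2)>1$. Jensen's inequality for the probability measure with density $y^2$ gives $\E[y^2e^{y^2/(16K^2\theta)}]\le(4K^2)^{1/\theta}\le e$.
\end{proof}

We now turn to the other three models. The proofs of Theorems~\ref{thm:low} and~\ref{thm:ccp} are in Appendix~\ref{app:details}.

\smallskip
\noindent\textbf{(a) Low Randomness.} A single even moment can replace the exponential moment in the tail bound, and it involves only a few entries at a time. The following includes the $2\sr(X)$-wise independent matrices of \citep{KR}.
\begin{theorem} \label{thm:low}
Let the entries of $R\in\R^{p\times d}$ be uniform random signs such that any set of at most $\eps^2\sr(X)$ of them is independent. If~\eqref{eq:cond} holds with $B=1$, then $XR$ is $(k,\eps)$-RIP with probability at least $1-\exp(-c\eps^2\sr(X))$.
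\end{theorem}

\noindent\textbf{(b) Sparse-Subgaussian.} This model is a special case of Theorem~\ref{thm:main}.
\begin{theorem} \label{thm:sparse}
Let $\Gamma\in\R^{p\times d}$ have independent entries of mean zero, variance one, and $\psi_2$-norm at most $K$. Let $\Omega$ be independent of $\Gamma$ with i.i.d.\ Bernoulli$(\beta)$ entries, and put $R=(\Omega\odot\Gamma)/\sqrt\beta$. If~\eqref{eq:cond} holds with $B=K^4/\beta$, then $XR$ is $(k,\eps)$-RIP with probability at least $1-\exp(-c\beta\eps^2\sr(X)/K^4)$.
\end{theorem}
\begin{proof}
The entries of $R$ are independent, with mean zero and variance one. For $B_0=128K^4$ we have $\E[R_{ij}^2\exp(\beta R_{ij}^2/B_0)]=\E[\Gamma_{ij}^2\exp(\Gamma_{ij}^2/B_0)]\le3$, so they are $(B_0/\beta)$-regular.
\end{proof}

\noindent\textbf{(c) Convex Concentration.} A random vector $\br$ has \emph{convex concentration with constant $K$} if, for every convex $1$-Lipschitz function $\phi$, the variable $\phi(\br)$ is integrable and $\Pr[|\phi(\br)-\E[\phi(\br)]|\ge s]\le2e^{-s^2/K^2}$ for all $s>0$. No estimate for quadratic forms is needed here, because $\|XR\bu\|$ is already convex and Lipschitz in each column.
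\begin{theorem} \label{thm:ccp}
Let the columns of $R\in\R^{p\times d}$ be independent, with mean zero, identity covariance, and convex concentration with constant $K$. If~\eqref{eq:cond} holds with $B=K^2$, then $XR$ is $(k,\eps)$-RIP with probability at least $1-\exp(-c\eps^2\sr(X)/K^2)$.
\end{theorem}
Integrating the tail of one coordinate shows that $1\le2K^2$, so the version with $K^4$ follows.

\begin{remark}
Three points in \citep{KR} need care. First, the logarithm is printed there as $\log(d/k)$. This agrees with $\log(ed/k)$ up to a constant for $k\le d/2$, but cannot be meant literally for $k$ near $d$: at $k=d-1$ we have $k\log(d/k)\le1$, which would allow $X$ to have rank below $k$. Second, identity covariance is mentioned in the discussion of their Theorem~C.12 but omitted from its statement, and without a normalization $R=0$ is a counterexample. Third, the text asserts informally that their Theorem~3.1 extends to all independent isotropic subgaussian columns. We do not claim this, since it fails: a column that is $0$ or $N(0,2\Id)$ with equal probability is isotropic and subgaussian, and a zero column rules out RIP.
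\end{remark}

\section{Restricted Isometry for Column Hadamard-products} \label{sec:had}
The last model comes from the study of text embeddings by \citet{Arora}.
\begin{definition}[$\ell$-way Column Hadamard-product]
For $R\in\R^{p\times d}$ and $1\le\ell\le d$, the matrix $R^{(\ell)}$ has one column for each $\ell$-element set $S\subseteq\{1,\dots,d\}$, with entries $R^{(\ell)}_{iS}=\prod_{j\in S}R_{ij}$.
\end{definition}
For $\ell=2$, \citet{KR} estimate the $\psi_2$-norm of a coordinate of $R^{(2)}\bu$ by decoupling and then splitting the support of $\bu$ into $O(\sqrt k)$ pieces. With Lemma~\ref{lem:key}, the triangle inequality is enough, and it works for every $\ell$.

\begin{theorem} \label{thm:had}
Let $R\in\R^{p\times d}$ have independent entries of mean zero and variance one, bounded in absolute value by $\tau$, and let $2\le\ell\le d$. If
\[
\sr(X)\ge C\tau^{2\ell}\,\frac{k^2}{\eps^2}\log\frac{d^\ell}{k},
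\]
then $XR^{(\ell)}$ is $(k,\eps)$-RIP with probability at least $1-\exp(-c\eps^2\sr(X)/(k\tau^{2\ell}))$.
\end{theorem}
\begin{proof}
Fix $\bu\in\Sigma_k$ and put $\by=R^{(\ell)}\bu$. The coordinates $y_i=\sum_Su_S\prod_{j\in S}R_{ij}$ depend on different rows of $R$, so they are independent. The products in this sum are centered and orthonormal, so $\E[y_i]=0$ and $\E[y_i^2]=1$. Moreover, $|y_i|\le\tau^\ell\sum_S|u_S|\le\tau^\ell\sqrt k$. Thus~\eqref{eq:tail} holds with $B=\tau^{2\ell}k$. Apply Lemma~\ref{lem:net} with $D=\binom d\ell$, noting that $k\le D\le d^\ell/2$ gives $\log(eD/k)\le2\log(d^\ell/k)$.
\end{proof}
Since $\tau\ge1$, this contains Theorems~4.1 and~4.3 of \citep{KR}, and lowers $k^3$ to $k^2$ in the latter.

\begin{remark}
Theorem~\ref{thm:had} needs~\eqref{eq:mgf} only when $y_i^2\le B$, and in this case even the induction can be skipped. Let $\by'$ be an independent copy of $\by$, and put $Q=\|X\by\|^2$, $Q'=\|X\by'\|^2$, and $\bv=X^\top X(\by+\by')$. Then $Q-Q'=\sum_i(y_i-y_i')v_i$ and $\|\bv\|^2\le2Q+2Q'$. Exchanging $y_i$ and $y_i'$ preserves the joint law and flips the sign of the $i$th term only. For $0<\lambda\le1/(16B)$, Jensen's inequality (in the first and last steps) and $\cosh z\le e^{z^2/2}$ give
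\[
\E\big[e^{\pm\lambda(Q-\rho)}\big]\le\E\Big[\prod_i\cosh\big(\lambda(y_i-y_i')v_i\big)\Big]\le\E\big[e^{4B\lambda^2(Q+Q')}\big]\le\big(\E[e^{\lambda Q}]\big)^{8B\lambda}.
\]
So the finite nonnegative function $\psi(\lambda)=\log\E[e^{\lambda(Q-\rho)}]$ satisfies $\psi(\pm\lambda)\le\psi(\lambda)/2+8B\lambda^2\rho$, and hence $\psi(\pm\lambda)\le16B\lambda^2\rho$. Symmetrization is classical, and the device of bounding a moment generating function by a power of itself also appears in \citep{Bellec}.
\end{remark}

\begin{small}
\begin{thebibliography}{99}
\bibitem[Adamczak(2015)]{Adamczak} R.~Adamczak. A note on the Hanson-Wright inequality for random vectors with dependencies. \emph{Electronic Communications in Probability}, 20(72):1--13, 2015.
\bibitem[Arora et~al.(2018)]{Arora} S.~Arora, M.~Khodak, N.~Saunshi, and K.~Vodrahalli. A compressed sensing view of unsupervised text embeddings, bag-of-$n$-grams, and LSTMs. In \emph{ICLR}, 2018.
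\bibitem[Baraniuk et~al.(2008)]{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constructive Approximation}, 28(3):253--263, 2008.
\bibitem[Bellec(2019)]{Bellec} P.~C. Bellec. Concentration of quadratic forms under a Bernstein moment assumption. arXiv:1901.08736, 2019.
\bibitem[Cand\`es and Tao(2005)]{CT} E.~J. Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Transactions on Information Theory}, 51(12):4203--4215, 2005.
\bibitem[Jacobson(1973)]{Jacobson} D.~H. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. \emph{IEEE Transactions on Automatic Control}, 18(2):124--131, 1973.
\bibitem[Jeong et~al.(2020)]{JLPY} H.~Jeong, X.~Li, Y.~Plan, and \"O.~Y{\i}lmaz. Sub-Gaussian matrices on sets: Optimal tail dependence and applications. arXiv:2001.10631, 2020.
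\bibitem[Kasiviswanathan and Rudelson(2019)]{KR} S.~P. Kasiviswanathan and M.~Rudelson. Restricted isometry property under high correlations. arXiv:1904.05510, 2019.
\bibitem[Lai and Wei(1982)]{LaiWei} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10(1):154--166, 1982.
\bibitem[Rudelson and Vershynin(2013)]{RV} M.~Rudelson and R.~Vershynin. Hanson-Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18(82):1--9, 2013.
\bibitem[Sk\'orski(2026)]{Skorski} M.~Sk\'orski. A sharp Hanson-Wright inequality by diagonal tilting. arXiv:2612.51047.
\bibitem[Vershynin(2018)]{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.
\bibitem[Zhou(2015)]{Zhou} S.~Zhou. Sparse Hanson-Wright inequalities for subgaussian quadratic forms. arXiv:1510.05517, 2015.
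\bibitem[Ziemann(2025)]{Ziemann} I.~Ziemann. An elementary proof of the Hanson-Wright inequality. arXiv:2509.00881, 2025.
\end{thebibliography}
\end{small}

\appendix
\section{Remaining Details for Section~\ref{sec:rand}} \label{app:details}
In both proofs we fix a unit vector $\bu$ and verify the hypothesis of Lemma~\ref{lem:net}. The required lower bound on $t$ follows from~\eqref{eq:cond} once $C$ is large enough.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Put $Z=\|XR\bu\|^2-\rho$, $\lambda=\eps/128$, and $t=\eps^2\rho/512$. Let $Z'$ be the same expression in fully independent signs. Signs are $1$-regular, so~\eqref{eq:mgf}, applied to the matrix $\tilde X$ from the proof of Theorem~\ref{thm:main}, gives $\E[e^{\lambda|Z'|}]\le2e^t$.

Let $q$ be the largest even integer not exceeding $2t$. Then $Z^q$ is a polynomial of degree at most $2q\le\eps^2\rho$ in the entries of $R$, so $\E[Z^q]=\E[(Z')^q]$. By Markov's inequality, the identity $\lambda\eps\rho/2=2t$, and the bound $z^q\le(q/e)^qe^{|z|}$,
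\[
\Pr[|Z|>\eps\rho/2]\le\frac{\E[(\lambda Z')^q]}{(2t)^q}\le\Big(\frac{q}{2et}\Big)^q\,2e^t\le2e^{t-q}\le2e^{2-t}\le15e^{-t}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ccp}]
We use one textbook scalar fact \citep[Proposition~2.5.2]{Vershynin}: if $\E[\xi]=0$ and $\Pr[|\xi|\ge s]\le2e^{-s^2/K^2}$ for all $s>0$, then $\E[e^{\lambda\xi}]\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$, where $\sigma=C_0K$.

Let $\br_1,\dots,\br_d$ be the columns of $R$, and put $f=\|\sum_ju_jX\br_j\|$ and $f_j=\E[f\mid\br_1,\dots,\br_j]$. As a function of $\br_j$, $f$ is convex and $|u_j|$-Lipschitz. So is $f_j$, which by independence is an average of such functions. Hence
\[
\E\big[e^{\lambda(f_j-f_{j-1})}\mid\br_1,\dots,\br_{j-1}\big]\le e^{\sigma^2\lambda^2u_j^2/2}.
\]
Iterating gives $\E[e^{\lambda(f-\E[f])}]\le e^{\sigma^2\lambda^2/2}$, and expanding at $\lambda=0$ shows that $f$ has variance at most $\sigma^2$. Since $\E[f^2]=\rho$, it follows that $0\le\sqrt\rho-\E[f]\le\sigma$. By~\eqref{eq:cond}, $\sigma\le\eps\sqrt\rho/10$.

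If $|f^2-\rho|>\eps\rho/2$, then $|f-\sqrt\rho|>\eps\sqrt\rho/5$, and therefore $|f-\E[f]|>\eps\sqrt\rho/10$. By the Chernoff bound, this event has probability at most $2e^{-t}$ with $t=\eps^2\rho/(200\sigma^2)$.
\end{proof}

\end{document}
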